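# When Interaction Reduces Privacy Leakage at Secret-Key Capacity for a Hidden Gaussian Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals measure a hidden i.i.d. scalar Gaussian source through independent Gaussian channels and agree on a secret key by public messages of unrestricted rate. For a single message, the trade-off between secrecy and privacy-leakage rates is known. We prove that, at secret-key capacity, interaction lowers the leakage below the best one-way value if and only if the two signal-to-noise ratios (SNRs, on a linear scale) differ by less than one. A protocol that exchanges nested subspaces attains at least $8/9$ of the largest possible reduction and is within $0.0034$ nat per symbol of optimal for all SNRs. For equal SNRs and correlation $\rho\to0$ between the measurements, the minimum leakage at capacity is $\Theta(\rho)$ with one message, $\Theta(\rho^{3/2})$ with two, and $\rho^{2+o(1)}$ with unlimited interaction. Neither a fixed number of messages nor single-letter test channels can reach the exponent $2$. The exact minimum remains open when interaction helps.

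## I. Introduction

Public data that help to extract a key from biometric measurements also disclose information about the biometric source. This privacy leakage was analyzed in [1], [2] for visible sources and in [3] for hidden sources. Yachongka, Yagi, and Oohama [4] solved the hidden Gaussian case and concluded that high secrecy and small leakage are hard to obtain together. The conflict is severe for weak features. If two equally good measurements have a small correlation $\rho$, a key of rate about $\rho^2/2$ costs a leakage of about $\rho/2$. Later extensions to eavesdroppers and uncertain channels [5], [6] also use one public message.

In this study, we ask how much of the conflict comes from the restriction to one message. Earlier results suggest that little does. Interaction does not increase the secret-key capacity of this model [7], [8]. For Gaussian sources, it does not increase the number of key bits per communicated bit [9], and one round is optimal in the leakage–distortion problem of [10].

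We show that leakage about a hidden source behaves differently. At capacity, we find exactly the SNRs for which interaction helps, and we determine the gain within a factor $8/9$. For equal and small SNRs, the leakage per key bit drops from about $1/\rho$ to at most about $\log(1/\rho)$. We also bound the whole trade-off for each number of messages when the SNRs are equal. We treat one user and impose no storage constraint, which corresponds to $R_I=0$ and $R_J=\infty$ in [4].

In our protocol, the terminals take turns announcing a random subspace that nearly contains their current vector. This concentrates the correlation in fewer dimensions while revealing little about the source. The closest earlier idea is advantage distillation by parity checks for binary sources [7], [11], [12]. The use of many small messages follows [13]. The reduction of a coding problem to information quantities of a transcript is standard [9], [14]. Our converse proofs use the I-MMSE relation [15] and the known device of adding weak side information to reduce conditional covariances [16].

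## II. System Model and Converted System

### A. Notation and System Model

Logarithms are natural. The source $X^n$ is i.i.d. $\mathcal N(0,1)$. Terminals 1 and 2 observe, respectively,
$$Y_k=\rho_1X_k+N_{1k},\qquad Z_k=\rho_2X_k+N_{2k},$$
where the noises $N_{ik}\sim\mathcal N(0,1-\rho_i^2)$ are independent of each other and of the source. After changing signs and labels, we take $0<\rho_1\le\rho_2<1$. We omit the superscript $n$ when the dimension is clear. Define
$$\tau_i=\frac{\rho_i^2}{1-\rho_i^2},\quad \rho=\rho_1\rho_2,\quad \Gamma=1+\tau_1+\tau_2,\quad \beta=\frac{\rho}{1-\rho^2},\quad \gamma=\frac{\rho^2}{1-\rho^2}=\frac{\tau_1\tau_2}{\Gamma}.$$
Thus $\tau_1\le\tau_2$ are the SNRs. The secret-key capacity is $C=-\frac12\log(1-\rho^2)$.

In an *$r$-message protocol* the terminals speak alternately, and either may start. A random variable $\Omega$, independent of $(X,Y,Z)$, is known to everyone, including the attacker. Message $J_j$ takes finitely many values. It is computed from the speaker's measurement and private randomness, $\Omega$, and the earlier messages. We call $W=(\Omega,J_1,\dots,J_r)$ the *transcript*. Multiplying the probabilities of successive messages gives the rectangle property
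$$\Pr\{(J_1,\dots,J_r)=\boldsymbol j\mid \omega,x,y,z\}=\varphi_{\omega,\boldsymbol j}(y)\,\psi_{\omega,\boldsymbol j}(z).\tag{1}$$

### B. Converted System

The analysis in [4] reverses the enrollment channel. We reverse both channels and write
$$X=c_1Y+c_2Z+N_0,\qquad c_i=\frac{\tau_i}{\rho_i\Gamma},\tag{2}$$
where $N_0\sim\mathcal N(0,I/\Gamma)$ is independent of $(Y,Z,W)$. Direct calculation gives
$$c_1+c_2\rho=\rho_1,\qquad \frac{c_1}{c_2\rho}=\frac{1+\tau_1}{\tau_2}.\tag{3}$$
For a transcript $W$, define
$$K(W)=I(Y;Z)-I(Y;Z|W),\qquad L(W)=I(X;W)-K(W).$$

**Lemma 1.** The following statements hold, also for countably valued messages of finite entropy.

1. Appending a message $J$ of terminal 1 increases $K(W)$ by $I(J;Z|W)$, and symmetrically for terminal 2. In particular, $K(W)\ge0$.
2. $L(W)=I(X;W|Y)+I(X;W|Z)$.
3. $I(Y;Z|W)\le2\beta\,\mathbb E\langle Y-\mathbb E[Y|W],\,Z-\mathbb E[Z|W]\rangle$.

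*Proof.* Statement 1 is the chain rule with the Markov chain $J-(Y,W)-Z$.

By (1), $Y$ and $Z$ are independent given $(X,W)$, as they are given $X$. Hence $I(W;Y,Z|X)=I(W;Y|X)+I(W;Z|X)$, so
$$I(W;Y,Z)=I(W;X,Y)+I(W;X,Z)-I(W;X).$$
Substitution into $K(W)=I(W;Y)+I(W;Z)-I(W;Y,Z)$ proves statement 2.

By (1), the density $p$ of $(Y,Z)$ given $W=w$ satisfies
$$p(y,z')\,p(y',z)=p(y,z)\,p(y',z')\,e^{-\beta\langle y-y',z-z'\rangle}.\tag{4}$$
Integrate over $(y',z')$ and apply Jensen's inequality. With $(Y',Z')\sim p$, this gives
$$\log\frac{p(y,z)}{p(y)p(z)}\le\beta\,\mathbb E\langle y-Y',z-Z'\rangle.$$
Averaging proves statement 3. ∎

We also need a consequence of the I-MMSE relation [15]. Let $A$ be a random vector with finite second moment, and let $V,V'$ be arbitrary. Put $T_s=sA+B_s$, where $B$ is an independent standard Brownian motion. Subtracting the I-MMSE formulas conditioned on $V$ and on $(V,V')$ yields
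$$I(V';T_s|V)=\frac12\int_0^s\mathbb E\big\|\mathbb E[A|V,V',T_t]-\mathbb E[A|V,T_t]\big\|^2dt.\tag{5}$$

## III. Statement of Results

### A. Problem Formulation and Main Results

After the discussion, terminal $i$ computes a key $S_i\in\mathcal S$ from the transcript and its own data.

**Definition 1.** A pair $(R_S,R_L)$ of secrecy and privacy-leakage rates is *achievable with $r$ messages* if, for every $\delta>0$ and all sufficiently large $n$, some $r$-message protocol satisfies
$$\Pr\{S_1\ne S_2\}\le\delta,\qquad R_S-\delta\le\tfrac1nH(S_1)\le\tfrac1n\log|\mathcal S|\le R_S+\delta,$$
$$\tfrac1nI(S_1;W)\le\delta,\qquad \tfrac1nI(X^n;W)\le R_L+\delta.$$
These pairs form a closed set $\mathcal R_r$. For $\mathcal R_\infty$, the number of messages may depend on $n$ and $\delta$. The minimum leakage at capacity is
$$R_L^*(r)=\min\{R_L:(C,R_L)\in\mathcal R_r\}.$$

**Remark 1.** For $r=1$, the message is the helper data of [4]. For $r>1$, both measurements must be available during the discussion. Examples are two sensors pairing from one physiological signal, or a secure token that holds the enrollment. The gains below do not apply to a passive helper database.

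When the noisier terminal sends the only message, the leakage at capacity found in [4] is
$$L_1=\frac12\log\frac{1-\rho^2}{1-\rho_1^2}=\frac12\log\Big(1+\frac{\tau_1}{1+\tau_2}\Big).$$

**Theorem 1.** Let $0<\tau_1\le\tau_2<\infty$ and $u=\max\{1,(1+\tau_1)/\tau_2\}$. Then $R_L^*(1)=L_1$, and
$$\frac\gamma2\,(u-1-\log u)\;\le\;L_1-R_L^*(\infty)\;\le\;\frac12\log\Big(1+\gamma\,\frac{(u-1)^2}{u+1}\Big).\tag{6}$$
In particular,
$$R_L^*(\infty)<R_L^*(1)\quad\text{if and only if}\quad\tau_2-\tau_1<1.$$
The left bound in (6) is at least $8/9$ of the right bound, and they differ by less than $0.0034$.

Interaction therefore always helps identical sensors. The next two theorems concern this case, in which $\rho=\rho_1^2=\rho_2^2$.

**Theorem 2.** Let $\rho_1=\rho_2$. Every $(R_S,R_L)\in\mathcal R_\infty$ satisfies
$$R_S\le\Big(\frac2{(1-\rho)^2}-1\Big)R_L.\tag{7}$$
For finite $r\ge1$, every $(R_S,R_L)\in\mathcal R_r$ satisfies
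$$R_S\le\frac{9\,\rho^{\,2^{1-r}}}{(1-\rho)^2}\,R_L.\tag{8}$$
In the other direction,
$$R_L^*(r)\le\Big(1+\frac r4\Big)\frac{\rho^{\,2-1/r}}{1-\rho^2}.\tag{9}$$

The pairs $(K(W),L(W))$ with $n=1$ give the natural single-letter inner bound on $\mathcal R_\infty$. This bound is loose by an unbounded factor.

**Theorem 3.** Let $\rho_1=\rho_2$. If $W^{(k)}$ are transcripts for $n=1$, with any numbers of messages, and $K(W^{(k)})\to C$, then
$$\liminf_{k\to\infty}L(W^{(k)})\ge\Big(1-\frac2\pi\Big)\frac{\rho}{2(1+\rho)^2}-C.$$

### B. Examples

Table I evaluates Theorem 1 for identical sensors.

**Table I.** Rates in nats per symbol, rounded.

| $\rho$ | $C$ | One message, $L_1$ | Upper bound on $R_L^*(\infty)$ | Lower bound on $R_L^*(\infty)$ |
|---|---|---|---|---|
| 0.75 | 0.4133 | 0.2798 | 0.2505 | 0.2501 |
| 0.5 | 0.1438 | 0.2027 | 0.1516 | 0.1501 |
| 0.25 | 0.0323 | 0.1116 | 0.0578 | 0.0549 |
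| 0.1 | 0.00503 | 0.0477 | 0.0138 | 0.0118 |
| 0.01 | 0.000050 | 0.00498 | 0.000255 | 0.000146 |

As $\rho\to0$, we have $C\sim\rho^2/2$, and Theorems 1 and 2 give
$$R_L^*(1)\sim\frac\rho2,\qquad R_L^*(2)=\Theta(\rho^{3/2}),\qquad 3-o(1)\le\frac{R_L^*(\infty)}{C}\le(1+o(1))\log\frac1\rho.$$
By (9), $\lceil\log(1/\rho)\rceil$ messages suffice for leakage $O(C\log(1/\rho))$. By (8), no fixed number does.

The improvement extends below capacity. Time sharing gives $R_L\le(1+o(1))R_S\log(1/\rho)$ for every $R_S\le C$, while (7) requires $R_L\ge(1-o(1))R_S$.

For unequal sensors, the baseline example of [4] has SNRs $3$ and $2$, so it lies exactly on the threshold. There, one message from the noisier terminal is optimal at capacity among all interactive protocols.

## IV. Proof of Theorem 1

We first relate the operational rates to $K$ and $L$.

**Lemma 2.**

1. If $(R_S,R_L)\in\mathcal R_r$ with $r\le\infty$, then for every $\epsilon>0$ there are $n$ and a transcript $W$ of at most $r$ messages with $K(W)\ge n(R_S-\epsilon)$ and $L(W)\le n(R_L+\epsilon)$.
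2. Let $W=(\Omega,M)$, $M=(M_1,\dots,M_r)$, be a transcript on $d$ symbols. Suppose that no private randomness is used and that the messages are countably valued with finite entropy. Then $\frac1d(K(W),L(W))\in\mathcal R_r$.

*Proof.* 1) Take a protocol from Definition 1 with transcript $W_0$, and let $S$ be the key of the last speaker. Appending $S$ to the last message gives a transcript $W=(W_0,S)$. Put $\delta_n=1/n+\delta(R_S+\delta)$. Lemma 1 and Fano's inequality give
$$K(W)\ge H(S|W_0)-n\delta_n\ge n(R_S-2\delta-2\delta_n).$$
The first inequality also gives
$$L(W)\le I(X;W_0)+H(S|W_0)-K(W)\le n(R_L+\delta+\delta_n).$$

2) Use $N$ independent blocks, discarding fewer than $d$ leftover symbols. All hash functions below are part of the public randomness.

In round $j$, the speaker sends a random hash of $M_j^N$. Its rate per block exceeds by $\delta$ the entropy of $M_j$ given $\Omega$, the earlier messages, and the listener's measurement. By Slepian–Wolf coding, both terminals recover $M^N$ with probability tending to one. The total rate is
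$$H(M|Y,\Omega)+H(M|Z,\Omega)+r\delta=H(M|\Omega)-K(W)+r\delta.$$
Denote the resulting public transcript by $W'$. By privacy amplification [17], a further hash of $M^N$, of rate $[K(W)-(r+2)\delta]^+$, gives keys that are asymptotically uniform and independent of $W'$.

The two keys are independent given $(X,W')$, by (1). Fano's inequality therefore gives
$$H(S_1|X,W')=H(S_1|X,W',S_2)=o(N).$$
With probability tending to one, the hashed messages and $S_1$ equal functions of $M^N$ and the public randomness. Another use of Fano's inequality gives $I(X;W',S_1)\le NI(X^d;W)+o(N)$. Hence
$$I(X;W')=I(X;W',S_1)-H(S_1|W')+o(N)\le N\big(L(W)+(r+2)\delta\big)+o(N).\qquad∎$$

### A. Converse Part

*Analysis of One Message:* If terminal 1 speaks, then $K(W)=I(W;Z)$. As in [4], the conditional entropy power inequality gives
$$e^{-2K(W)/n}\ge\rho_2^2\,e^{-2(K(W)+L(W))/n}+1-\rho_2^2.$$
Letting $K(W)/n\to C$ shows that the leakage is at least $L_1$. If terminal 2 speaks, the bound holds with $\rho_1$ and $\rho_2$ exchanged and is no smaller. Thus $R_L^*(1)\ge L_1$.

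*Analysis of Arbitrarily Many Messages:* Let $(C,R_L)\in\mathcal R_\infty$. Lemma 2 supplies a transcript with
$$I(Y;Z|W)\le n\epsilon,\qquad I(X;W)\le n(R_L+C+\epsilon).$$
Put $T_s=sY+B_s$. By data processing, $I(Z;T_s|W)\le n\epsilon$. Apply (5) with $s=\sqrt\epsilon$. For some $t\le\sqrt\epsilon$, the variable $V=(W,T_t)$ satisfies
$$\mathbb E\big\|\mathbb E[Y|V,Z]-\mathbb E[Y|V]\big\|^2\le2n\sqrt\epsilon.\tag{10}$$
The extra observation costs little:
$$I(X;V)\le I(X;W)+I(Y;T_t)\le n(R_L+C+\epsilon+\sqrt\epsilon).\tag{11}$$

Write $m_X,m_Y,m_Z$ for the conditional means given $V$. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle m_Y,m_Z\rangle=n\rho-\mathbb E\langle\mathbb E[Y|V,Z]-m_Y,Z\rangle\ge n\rho',\qquad\rho'=\rho-\sqrt2\,\epsilon^{1/4}.$$
Take $\epsilon$ small enough that $\rho'>0$, and let $a^2=\mathbb E\|m_Y\|^2/n\in(0,1]$. Then
$$\frac1n\mathbb E\|m_X\|^2\overset{(a)}=\frac1n\mathbb E\|c_1m_Y+c_2m_Z\|^2\overset{(b)}\ge\Big(c_1a+\frac{c_2\rho'}a\Big)^2,$$
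where

- (a) follows from (2),
- (b) uses $\mathbb E\|m_Z\|^2\ge n\rho'^2/a^2$, again by Cauchy–Schwarz.

The Gaussian maximum-entropy bound gives $I(X;V)\ge-\frac n2\log(1-\mathbb E\|m_X\|^2/n)$. Combining this with (11) and letting $\epsilon\downarrow0$, we obtain
$$R_L+C\ge-\frac12\log(1-\mu),\qquad\mu=\min_{0<a\le1}\Big(c_1a+\frac{c_2\rho}a\Big)^2.$$

If $\tau_2\ge1+\tau_1$, then (3) shows that the minimizer is $a=1$. Hence $\mu=\rho_1^2$ and $R_L\ge L_1$.

Otherwise $\mu=4c_1c_2\rho$. Using (3) and $\tau_1/(u+1)=\gamma$, we find
$$1-\mu=1-\rho_1^2+\rho_1^2\Big(\frac{u-1}{u+1}\Big)^2=(1-\rho_1^2)\Big(1+\gamma\frac{(u-1)^2}{u+1}\Big).$$
This proves the right inequality in (6).

### B. Achievability Part

*Overview:* Suppose that the speaker announces a subspace containing its vector, and both terminals project onto it. Their inner product is unchanged. In the discarded directions only the listener has a nonzero component, so no correlation is left there. That component remains undisclosed and keeps $X$ uncertain. The next lemma quantifies the uncertainty collected over all rounds.

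Put
$$u_0=\frac{1+\tau_2}{\tau_1},\qquad u_1=\frac{1+\tau_1}{\tau_2},\qquad f(x)=x\log\Big(1+\frac1x\Big).$$
Note that $u_0\ge u_1$ and $u_0u_1=\rho^{-2}=1+1/\gamma$.

**Lemma 3.** Let $u_2,\dots,u_{r+1}>0$ satisfy $u_{j+1}<u_{j-1}$ for $1\le j\le r$, and $u_ru_{r+1}=1$. Then
$$R_L^*(r)\le\frac12\log\Big(1+\frac1{u_0}\Big)+\frac12\log\Big(1+\frac1{u_1}\Big)-\frac\gamma2\sum_{j=1}^rf(u_j)(u_{j-1}-u_{j+1}).\tag{12}$$

*Proof.* Set $\theta_j=\gamma(u_ju_{j+1}-1)$. Then $1=\theta_0>\dots>\theta_r=0$, and
$$\theta_{j-1}-\theta_j=\gamma u_j(u_{j-1}-u_{j+1}).\tag{13}$$
Fix a small $\epsilon>0$ and a large block length $d$. We let $d\to\infty$ first and then $\epsilon\downarrow0$. Constants in $O(\cdot)$ do not depend on $d$ or $\epsilon$.

*Protocol:* Let $E_0=\mathbb R^d$, and let terminal 1 speak first. In round $j$, denote by $v$ and $t$ the projections onto $E_{j-1}$ of the speaker's and the listener's measurements. They are nonzero almost surely.

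For $j<r$, a fresh part of $\Omega$ supplies independent, uniformly distributed subspaces of $E_{j-1}$ of dimension $\lfloor\theta_jd\rfloor$. The speaker sends the index $M_j$ of the first one whose squared distance from $v$ is at most $\epsilon\|v\|^2$. This subspace is $E_j$. The acceptance probability $p_j>0$ depends only on $\epsilon$ and the dimensions. Thus $M_j$ is geometric, and
$$H(M_j)\le\log(1/p_j)+1.\tag{14}$$

In round $r$, the speaker expands $v$ in an orthonormal basis determined by $E_{r-1}$. It sends the coordinates rounded to multiples of $\sqrt\epsilon$. This message $M_r$ has finite entropy. For the analysis only, put $E_r=\operatorname{span}(v)$.

Let $F_j$ be the orthogonal complement of $E_j$ in $E_{j-1}$, and let $P_j$ be the projection onto $F_j$. Write $W=(\Omega,M_1,\dots,M_r)$.

*Analysis of Secrecy Rate:* The orthogonal decomposition $\mathbb R^d=F_1\oplus\dots\oplus F_{r-1}\oplus E_{r-1}$ is determined by $W$. On each summand, one measurement can be estimated from $W$ with mean-square error at most $\epsilon d$. The other has second moment at most $d$. Statement 3 of Lemma 1 and the Cauchy–Schwarz inequality give
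$$K(W)\ge d\,(C-2\beta r\sqrt\epsilon).\tag{15}$$

*Analysis of the Discarded Components:* Let $\nu_j=u_1$ for odd $j$ and $\nu_j=u_0$ for even $j$. Write $\approx$ for equality up to $O(\sqrt\epsilon)$ with probability tending to one. We claim that, at the start of round $j$,
$$\frac{\|v\|^2}d\approx\frac{u_j}{\nu_j},\qquad\frac{\|t\|^2}d\approx\frac{u_{j-1}}{\nu_{j-1}},\qquad\frac{\langle v,t\rangle}d\approx\rho.\tag{16}$$
For $j=1$, this is the law of large numbers. Assume (16), and let $t^\perp$ be the component of $t$ orthogonal to $v$. Since $\nu_{j-1}\nu_j=\rho^{-2}$,
$$\frac{\|t^\perp\|^2}d\approx\frac{u_{j-1}-1/u_j}{\nu_{j-1}}=\frac{\theta_{j-1}}{\gamma u_j\nu_{j-1}}.$$

For $j<r$, the law of $P_j$ given the measurements and the earlier rounds is invariant under rotations of $E_{j-1}$ that fix $v$. Hence $\|P_jt^\perp\|^2/\|t^\perp\|^2$ is distributed as $\|P_je\|^2$, where $e$ is an independent uniform unit vector in $E_{j-1}\cap v^\perp$. Given $P_j$, this quantity has mean $1-\theta_j/\theta_{j-1}+O(1/d)$ and variance $O(1/d)$. For $j=r$, the ratio is exactly $1=1-\theta_r/\theta_{r-1}$.

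In both cases $\|P_jv\|^2\le\epsilon\|v\|^2$. Therefore,
$$\frac{\|P_jt\|^2}d\approx\frac{\theta_{j-1}-\theta_j}{\gamma u_j\nu_{j-1}}=\frac{u_{j-1}-u_{j+1}}{\nu_{j-1}},\qquad\frac{\|P_jv\|^2}d\approx0,\qquad\frac{\langle P_jv,P_jt\rangle}d\approx0.\tag{17}$$
Subtracting (17) from (16) and exchanging the speaker and listener proves (16) for round $j+1$.

Let $A=c_1Y+c_2Z$. The coefficient $c\in\{c_1,c_2\}$ of the listener in round $j$ satisfies $\Gamma c^2=\gamma\nu_{j-1}$. Thus (17) gives
$$\frac{\Gamma\|P_jA\|^2}{\dim F_j}\approx\frac1{u_j}.\tag{18}$$

*Analysis of Privacy-Leakage Rate:* Let $\Phi_k(s)$ be the mutual information across a $k$-dimensional channel with standard Gaussian noise, when the input is uniform on the sphere of radius $\sqrt{ks}$. It is nondecreasing in $s$ by data processing, and
$$\liminf_{k\to\infty}\Phi_k(s)/k\ge\tfrac12\log(1+s).\tag{19}$$
To verify (19), use an input $Q\sim\mathcal N(0,s'I_k)$ with $s'<s$. The output carries at most $\frac12\log(1+ks')$ nats about $\|Q\|$, even if the direction of $Q$ is revealed. So
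$$\mathbb E\,\Phi_k(\|Q\|^2/k)\ge\tfrac k2\log(1+s')-o(k).$$
The left side is at most $\Phi_k(s)+o(k)$, because $\|Q\|^2/k\to s'$ in mean and $\Phi_k(x)\le kx/2$. Letting $s'\uparrow s$ proves (19).

Let $G$ consist of the subspaces $E_1,\dots,E_r$, the projections of $Y$ and $Z$ onto $E_r$, and the norms $\|P_jA\|$ for $1\le j\le r$. The joint law of $(Y,Z,E_1,\dots,E_r)$ is invariant under orthogonal maps of $\mathbb R^d$. Given the subspaces, the law of $(Y,Z)$ is therefore invariant under separate orthogonal maps of $F_1,\dots,F_r$, and these maps preserve $G$.

Consequently, given $G$, the vectors $P_jA$ are independent and uniform on their spheres, and the remaining component of $A$ is known. From (2), (18), and (19),
$$\limsup_{d\to\infty}\frac{I(X;G)}d\le\frac12\log\Gamma-\frac12\sum_{j=1}^r(\theta_{j-1}-\theta_j)\log\Big(1+\frac1{u_j}\Big)+O(\sqrt\epsilon).\tag{20}$$

The transcript also reveals the rejected subspaces, and we must account for them. Put $\boldsymbol E=(E_1,\dots,E_{r-1})$ and $W^-=(\Omega,M_1,\dots,M_{r-1})$. Then
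$$\begin{aligned}
I(X;W)-I(X;G)&\overset{(c)}\le I(X;W^-|G)\overset{(d)}\le I(Y,Z;W^-|\boldsymbol E)\\
&=I(Y,Z;W^-)-I(Y,Z;\boldsymbol E)\overset{(e)}\le\sum_{j<r}\Big(H(M_j)-\log\frac1{p_j}\Big)\overset{(f)}\le r,
\end{aligned}\tag{21}$$
where

- (c) holds because $M_r$ is a function of $G$,
- (d) holds because $G$ is a function of $(Y,Z,\boldsymbol E)$ and $X-(Y,Z)-W^-$ is a Markov chain,
- (e) holds because $E_j$ is uniform given the earlier subspaces, and uniform on a set of probability $p_j$ when $(Y,Z)$ is also given,
- (f) is (14).

The first two terms of (12) add up to $\frac12\log\Gamma-C$. Combining (13), (15), (20), and (21) with Lemma 2 now proves (12). ∎

*Choice of Parameters:* Since $\gamma(u_0u_1-1)=1$,
$$\log(1+1/u_1)=\gamma f(u_1)(u_0-1/u_1).\tag{22}$$
For $r=1$, the bound (12) therefore equals $\frac12\log(1+1/u_0)=L_1$. This proves $R_L^*(1)=L_1$, and also the left inequality in (6) when $u=1$.

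If $u=u_1>1$, choose $u_j=u^{(2r+1-2j)/(2r-1)}$ for $1\le j\le r+1$. As $r\to\infty$, the sum in (12) tends to $f(u)(u_0-u)+2\int_1^uf(x)\,dx$. Differentiation verifies that
$$2\int_1^uf(x)\,dx=\Big(u-\frac1u\Big)f(u)+u-1-\log u.$$
Together with (22), this gives $R_L^*(\infty)\le L_1-\frac\gamma2(u-1-\log u)$.

### C. Comparison of the Bounds

For $u\ge1$,
$$\frac d{du}\Big[u-1-\log u-\frac89\,\frac{(u-1)^2}{u+1}\Big]=\frac{(u-1)(u-3)^2}{9u(u+1)^2}\ge0,$$
and the bracket vanishes at $u=1$. Put $x=\gamma(u-1)^2/(u+1)$. The left bound in (6) is then at least $4x/9$, while the right bound is $\frac12\log(1+x)\le x/2$. Their difference is at most
$$\max_{x\ge0}\Big[\frac12\log(1+x)-\frac{4x}9\Big]=\frac12\log\frac98-\frac1{18}<0.0034.$$
This completes the proof of Theorem 1. ∎

## V. Proof of Theorem 2

### A. Converse Part

*Overview:* We give the attacker a noisy copy of $X$ and track what each terminal knows about the other measurement beyond the attacker's estimate. This advantage bounds the progress of the next message. In turn, the advantage is bounded by the progress already made.

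Fix a transcript $W$ of $r$ messages. Let $W_j$ be its prefix after $j$ messages, with $W_0=\Omega$. Write $L=L(W)$ and $K_j=K(W_j)$. By Lemma 1, $K_j\ge0$ and $L(W_j)\le L$.

*Analysis of a Prefix:* Put $T_s=sX+B_s$. By symmetry, $\mathbb E[X|Y,Z,T_s]=g_s(Y+Z)+g_s'T_s$ for scalars $g_s,g_s'$. Define the following vectors, all depending on $s$:
$$\begin{aligned}
\xi&=Y-\mathbb E[Y|Z,T_s],&a_j&=\mathbb E[\xi|W_j,Z,T_s],&\bar a_j&=\mathbb E[\xi|W_j,T_s],\\
\zeta&=Z-\mathbb E[Z|Y,T_s],&b_j&=\mathbb E[\zeta|W_j,Y,T_s],&\bar b_j&=\mathbb E[\zeta|W_j,T_s].
\end{aligned}$$
For such families, use the inner product
$$\langle a,b\rangle_*=\frac12\int_0^\infty g_s^2\,\mathbb E\langle a,b\rangle\,ds$$
and its norm $\|\cdot\|_*$.

Apply (5) with $A=X$, $V'=W_j$, and $V$ equal to $Y$, $Z$, or a constant. As $s\to\infty$, its left side tends to $I(X;W_j|V)$ by martingale convergence, since the messages take finitely many values. The cases $V=Z$ and $V=Y$, together with Lemma 1, give
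$$\|a_j\|_*^2+\|b_j\|_*^2=L(W_j).\tag{23}$$

Given $T_s$, the correlation coefficient of corresponding coordinates of $Y$ and $Z$ is $k_s=\rho/(1+s(1-\rho))\le\rho$. Moreover,
$$\xi+\zeta=(1-k_s)\big(Y+Z-\mathbb E[Y+Z|T_s]\big).$$
The case of constant $V$ thus gives
$$(1-\rho)^2\big(K_j+L(W_j)\big)\le\|\bar a_j+\bar b_j\|_*^2.\tag{24}$$
Conditional expectation is a contraction, so the right side is at most $2L(W_j)$ by (23). With Lemma 2, this proves (7).

Now put
$$D_j=\|a_j-\bar a_j\|_*^2+\|b_j-\bar b_j\|_*^2,\qquad Q_j=\langle\bar a_j,\bar b_j\rangle_*.$$
By orthogonality and (23), the right side of (24) equals $L(W_j)-D_j+2Q_j$. Therefore,
$$D_j+(1-\rho)^2K_j\le2Q_j+2\rho L.\tag{25}$$

*Analysis of One Round:* For each $s$, both $\bar a_j$ and $\bar b_j$ are martingales in $j$ for the same filtration. Hence
$$Q_j-Q_{j-1}=\langle\bar a_j-\bar a_{j-1},\,\bar b_j-\bar b_{j-1}\rangle_*.$$
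Suppose that terminal 1 sends message $j$. This message is independent of $(Z,T_s)$ given $(Y,W_{j-1})$, so $b_j=b_{j-1}$. It follows that
$$\bar b_j-\bar b_{j-1}=\mathbb E[b_{j-1}-\bar b_{j-1}\mid W_j,T_s],$$
which has squared norm at most $D_{j-1}$. Also, $\|\bar a_j-\bar a_{j-1}\|_*^2\le\|\bar a_j\|_*^2\le L$. The case of terminal 2 is symmetric. In either case,
$$Q_j\le Q_{j-1}+\sqrt{L\,D_{j-1}}.\tag{26}$$

*Iteration:* If $L=0$, then (24) gives $K_r=0$. Otherwise put $x_j=2Q_j/L+2\rho$. By (25) and (23),
$$D_j/L\le x_j\le1+2\rho\le3.$$
Since $Q_0=D_0=0$, we have $x_1\le2\rho$. From (26),
$$x_j\le\min\{3,\;x_{j-1}+2\sqrt{x_{j-1}}\}\le3\sqrt{x_{j-1}}.$$
Thus $x_r/9\le(2\rho/9)^{2^{1-r}}$. Finally, (25) gives
$$(1-\rho)^2K_r\le x_rL\le9\rho^{\,2^{1-r}}L,$$
and Lemma 2 yields (8).

### B. Achievability Part

Here $u_0=u_1=1/\rho$. Put $\lambda=\rho^{-1/r}$. In Lemma 3, choose $u_j=\lambda^{r+1-j}$ for $1\le j\le r$, and $u_{r+1}=1/\lambda$. Using $f(x)\ge1-1/(2x)$ and telescoping, we obtain
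$$2R_L^*(r)\le2\log(1+\rho)-\frac{2\gamma}\rho+\gamma\Big(\lambda+\frac1\lambda\Big)+\frac\gamma2\sum_{j=1}^r\frac{u_{j-1}}{u_j}.$$
The first two terms have a nonpositive sum, because $\gamma/\rho\ge\rho$. The remaining terms are at most $\gamma\lambda(2+r/2)$. This proves (9). ∎

## VI. Proof of Theorem 3

We omit the index $k$. Let $(Y,Z)$ and $(Y',Z')$ be conditionally independent copies given $W$. Consider three laws of $(W,Y,Z,Y',Z')$:

- $\mathsf P_1$ is the law just described.
- $\mathsf P_2$ is obtained from $\mathsf P_1$ by exchanging $Z$ and $Z'$.
- $\mathsf P_0$ has the same conditional marginals but makes all four measurements independent given $W$.

We have $D(\mathsf P_1\|\mathsf P_0)=D(\mathsf P_2\|\mathsf P_0)=2I(Y;Z|W)\to0$. By Pinsker's inequality, the variational distances among the three laws tend to zero.

Put $\Delta=(Y-Y')(Z-Z')$. By (4), $d\mathsf P_2/d\mathsf P_1=e^{-\beta\Delta}$. So $\Delta\to0$ in probability under $\mathsf P_1$, and hence under $\mathsf P_0$. Each measurement is standard normal under all three laws, so fixed polynomials in the measurements are uniformly integrable.

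Let $m_Y,m_Z$ and $V_Y,V_Z$ be the conditional means and variances given $W$. We conclude that
$$4\,\mathbb E[V_YV_Z]=\mathbb E_{\mathsf P_0}[\Delta^2]\to0,\qquad\mathbb E[m_Ym_Z]=\mathbb E_{\mathsf P_0}[YZ]\to\rho>0.$$
Splitting according to the $W$-measurable event $\{V_Y\le V_Z\}$ gives
$$\mathbb E[m_Y^2+m_Z^2]\ge\mathbb E\min\{Y^2,Z^2\}-\mathbb E\min\{V_Y,V_Z\}\ge1-\frac2\pi-o(1).$$
In the last step, we used the independence of $Y-Z$ and $Y+Z$ to compute
$$\mathbb E\min\{Y^2,Z^2\}=1-\tfrac12\,\mathbb E|Y-Z|\;\mathbb E|Y+Z|=1-\tfrac2\pi\sqrt{1-\rho^2}.$$
By (2), $\mathbb E[X|W]=\frac{\sqrt\rho}{1+\rho}(m_Y+m_Z)$. The maximum-entropy bound gives $I(X;W)\ge\frac12\mathbb E[(\mathbb E[X|W])^2]$. Subtracting $K(W)\le C$ completes the proof. ∎

## VII. Conclusion and Future Work

For a hidden scalar Gaussian source, one message minimizes the privacy leakage at secret-key capacity exactly when the SNRs differ by at least one. Otherwise, exchanging nested subspaces does strictly better and achieves at least $8/9$ of the possible gain. For identical weak sensors, the ratio between the one-way and interactive leakages is unbounded.

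Two gaps remain. When $\tau_2-\tau_1<1$, the bounds in (6) do not coincide. For identical sensors and small $\rho$, they leave a factor of order $\log(1/\rho)$ in the leakage. For fixed $r\ge3$, the exponent of $\rho$ in $R_L^*(r)$ is only shown to lie between $2-1/r$ and $2-2^{1-r}$. We have not proved that the subspace protocol is optimal in either case.
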